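# Pairing points with derivatives in Birkhoff interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a given set of points and a given list of derivatives can be paired to form poised Birkhoff interpolation data. We show that, on every point set that is poised for Lagrange interpolation, the Pólya condition is the only obstruction. This holds in every dimension and degree, and any chosen point can be made to carry a function value. An analogue holds for translates of arbitrary linear functionals. We then bound the loss of conditioning for quadratic models. If the points are $\Lambda$-poised and the list contains $n_1$ first derivatives, then some pairing has poisedness constant at most $(\mathrm{poly}(n)\Lambda)^{n_1+1}$. There are instances in which every pairing has constant at least $(\Lambda/\mathrm{poly}(n))^{n_1/6}$. A poised pairing can be computed in polynomial time when the number of available derivatives is fixed. For general point sets, deciding whether one exists is NP-complete.

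**Keywords.** Birkhoff interpolation, poisedness, Pólya condition, derivative-free optimization

**MSC codes.** 41A05, 41A63, 90C56, 68Q17

## 1 Introduction

Model-based methods for minimizing $f:\mathbb R^n\to\mathbb R$ approximate $f$ locally by an interpolating polynomial $p$ [4]. When some derivatives of $f$ can be evaluated, they can be interpolated too. Fuhrländer and Schöps [9] use all available derivatives at each point. Larson, Menickelly, and Toler [14] allow arbitrary Birkhoff conditions

$$
\partial^{\alpha^i}p(y^i)=\partial^{\alpha^i}f(y^i),\qquad i=0,\dots,q. \tag{1}
$$

They emphasize that the solvability of (1) depends on how points are paired with multi-indices. They also show that their pivoting algorithm can break down if the multi-indices are fixed in advance.

There are nevertheless reasons to choose the two ingredients separately. Good point sets are supplied by the geometry routines of derivative-free optimization, while a list of derivatives may be dictated by their costs. We therefore ask the following question.

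*If the points and the derivatives are chosen independently, can they be paired so that (1) is poised, and how well poised can the result be?*

Our main result, Theorem 3, states that a Lagrange-poised set can be paired with every list that can be paired with any points at all. Only Lagrange-poised sets have this property, since the list may consist entirely of function values. Good conditioning does not transfer in the same way. Theorems 8 and 11 show that, in the worst case, the poisedness constant is raised to a power proportional to the number of first derivatives.

In one variable, the Pólya condition characterizes the Birkhoff problems that are poised for some choice of points [7]. A poised pairing on the real line is obtained by sorting both points and derivative orders, by the theorem of Atkinson and Sharma [2]. That argument rests on Rolle's theorem and is specific to one variable.

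For the multivariate theory we refer to Lorentz [16]. For *generic* points carrying one condition each, sufficiency of the Pólya condition follows from Rado's theorem on independent transversals. Brambilla and Ottaviani [3] treat first derivatives at generic points in generic directions. Such results give no guarantee for a particular point set. Crainic and Crainic [5] study rectangular grids and obtain stronger necessary conditions there. Goldman [11] allows arbitrary points, but requires as many directional derivatives of each order as there are monomials of that degree. Li, Jiang, and Li [15] keep the data fixed and adapt the polynomial space. We are not aware of earlier multivariate results in which the pairing is the unknown.

Our existence proofs borrow two algebraic devices. The first is the expansion of a determinant times a permanent, which goes back to Muir [18]. Related expansions appear in work on Snevily's conjecture by Dasgupta et al. [6] and Arsovski [1]. The second is duality in the space of derivatives of a Vandermonde determinant, studied by Garsia and Haiman [10]. We combine it with antisymmetrization, which Moustrou, Riener, and Verdure [17] use to restrict the zeros of symmetric ideals.

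Sections 2 and 3 give notation and background. Section 4 proves that poised pairings exist and shows how to compute them. Section 5 analyzes their conditioning, Section 6 treats general point sets, and Section 7 lists what remains open.

## 2 Notation

Superscripts index points and multi-indices, and subscripts index coordinates. The unit vectors are $e^1,\dots,e^n$, and $\mathcal B$ is the closed Euclidean unit ball. For a polynomial $p$ we write $\|p\|=\max_{\mathcal B}|p|$.

Multi-indices are ordered componentwise. A nonempty finite set $S$ of multi-indices is a *lower set* if $\alpha\le\beta\in S$ implies $\alpha\in S$. We write $s+1=|S|$. The space $\mathcal P_S$ has the natural basis $\phi_\beta(x)=x^\beta/\beta!$, $\beta\in S$, which we collect in a row vector $\phi(x)$. This space is invariant under translations and dilations. The lower set $\{|\beta|\le d\}$ gives the space $\mathcal P_n^d$ of polynomials of degree at most $d$. For quadratics we write

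$$
N=q+1=\dim\mathcal P_n^2=(n+1)(n+2)/2 .
$$

## 3 Background

### 3.1 Birkhoff Interpolation and Pairings

For data $D=\{(y^i,\alpha^i)\mid i=0,\dots,s\}$, let $M(D)$ be the square matrix with rows $\partial^{\alpha^i}\phi(y^i)$. The data are *poised* for $\mathcal P_S$ if $M(D)$ is invertible. If every $\alpha^i$ is zero, we denote the matrix by $M(Y)$, where $Y=\{y^0,\dots,y^s\}$. We call $Y$ *Lagrange poised* if $M(Y)$ is invertible.

**Definition 1.** A *list* $L$ is a multiset of $s+1$ multi-indices. A *pairing* of $Y$ with $L$ is data $D=\{(y^i,\alpha^i)\}$ in which $\alpha^0,\dots,\alpha^s$ is an ordering of $L$. It is *centered* if $\alpha^0=0$.

The method of [14] requires centered data, since its models match $f$ at the current iterate $y^0$.

**Definition 2.** A list $L$ satisfies the *Pólya condition* if there is a bijection $L\to S$ that sends each $\alpha$ to some $\beta\ge\alpha$.

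By Hall's theorem, this is equivalent to the usual requirement that each lower set $S'\subseteq S$ contain at least $|S'|$ members of $L$. The condition does not make every pairing poised. For univariate quadratics with $Y=\{0,\frac12,1\}$ and $L=\{0,0,1\}$, the derivative can be placed at $1$ but not at $\frac12$.

### 3.2 Assumptions

**Assumption 1.** The set $Y$ is Lagrange poised for $\mathcal P_S$, with $y^0=0$ and $Y\subset\mathcal B$.

The last two requirements can be met by a translation and a dilation, with any chosen point as $y^0$. These operations do not change which pairings are poised.

### 3.3 Poisedness Constants

We measure conditioning for $\mathcal P_n^2$ only. Following [14], let $\Delta(Y)=\max_i\|y^i-y^0\|_2$ and $\hat y^i=(y^i-y^0)/\Delta(Y)$. The *Birkhoff polynomials* of poised data are defined by $\partial^{\alpha^j}\lambda_i(\hat y^j)=\delta_{ij}$. We set

$$
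\Lambda(D)=\max_i\|\lambda_i\|,
$$

with $\Lambda(D)=\infty$ if $D$ is not poised. For Lagrange data we write $\Lambda(Y)$. Note that $\Lambda(Y)\ge1$.

Kellogg's inequality [13], and the Markov inequality along diameters, give

$$
\max_{\mathcal B}\|\nabla p\|_2\le4\|p\|,\qquad \|\nabla^2p\|_2\le4\|p\|\qquad(p\in\mathcal P_n^2). \tag{2}
$$

The poisedness constant of [14] on the ball of radius $\Delta(Y)$ also involves the available derivatives of the $\lambda_i$. By (2), it lies between $\Lambda(D)$ and $4\Lambda(D)$.

## 4 Constructing Poised Pairings

### 4.1 Existence

The key observation is that the Lagrange determinant is a weighted sum of the determinants of the pairings.

**Theorem 3.** *Let Assumption 1 hold. Then $Y$ has a poised pairing with $L$ if and only if $L$ satisfies the Pólya condition. In that case, if $L$ has $m$ nonzero members, some centered pairing $D$ satisfies*

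$$
|\det M(D)|\ge (s+1)^{-m}\,|\det M(Y)|. \tag{3}
$$

*Proof.* Since $\partial^\alpha\phi_\beta=0$ unless $\beta\ge\alpha$, a nonzero term in the Leibniz expansion of $\det M(D)$ gives a bijection as in Definition 2. This proves necessity.

For sufficiency, let $\gamma^1,\dots,\gamma^m$ be the nonzero members of $L$. Put $(\beta)_\gamma=\beta!/(\beta-\gamma)!$ if $\beta\ge\gamma$, and $(\beta)_\gamma=0$ otherwise. Then

$$
x^\gamma\,\partial^\gamma\phi_\beta(x)=(\beta)_\gamma\,\phi_\beta(x).
$$

Let $W(t)$ be the matrix whose $i$th row is

$$
\phi(y^i)+\sum_{j=1}^m t_j\,(y^i)^{\gamma^j}\partial^{\gamma^j}\phi(y^i).
$$

Each column of $W(t)$ is a multiple of the corresponding column of $M(Y)$, and so

$$
\det W(t)=\det M(Y)\prod_{\beta\in S}\Big(1+\sum_{j=1}^m t_j\,(\beta)_{\gamma^j}\Big).
$$

For an injection $\tau:\{1,\dots,m\}\to\{0,\dots,s\}$, let $D_\tau$ be the pairing that places $\gamma^j$ at $y^{\tau(j)}$ and function values elsewhere. Put $w(\tau)=\prod_j(y^{\tau(j)})^{\gamma^j}$. We expand $\det W(t)$ by multilinearity in the rows and compare coefficients of $t_1\cdots t_m$. This gives

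$$
\sum_\tau w(\tau)\det M(D_\tau)=\kappa\det M(Y),\qquad \kappa=\sum_\rho\prod_{j=1}^m(\rho(j))_{\gamma^j}, \tag{4}
$$

where $\rho$ ranges over the injections $\{1,\dots,m\}\to S$.

The terms of $\kappa$ are nonnegative integers, and the Pólya condition makes one of them positive. Thus $\kappa\ge1$. Since $y^0=0$, the weight $w(\tau)$ vanishes unless $D_\tau$ is centered. Finally, $|w(\tau)|\le1$, and the sum has at most $(s+1)^m$ terms. Its largest term in absolute value gives (3). ∎

For example, the list that causes the breakdown in [14] consists of three function values and three derivatives $\partial_{x_1}$ in the plane. By Theorem 3, any six points not on a conic have a poised pairing with it.

The theorem also applies to the cost model suggested in [14]. Let $A\subseteq S$ be a set of available multi-indices with $0\in A$, and let one evaluation of $\partial^\alpha f$ cost $T_\alpha$.

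**Corollary 4.** *Let Assumption 1 hold. The least cost of poised data with multi-indices in $A$ and arbitrary points is attained by a centered pairing on $Y$. Such a pairing can be found in polynomial time.*

*Proof.* The list of a cheapest poised data set satisfies the Pólya condition, by the first paragraph of the preceding proof. Hence Theorem 3 applies to it.

On the ground set $\{(y^0,0)\}\cup((Y\setminus\{y^0\})\times A)$, consider two matroids. One allows at most one condition per point, and the other is given by linear independence of the rows $\partial^\alpha\phi(y)$. The centered poised pairings are their common independent sets of size $s+1$. Weighted matroid intersection [8] finds a cheapest one. ∎

### 4.2 General Linear Information

A simulation may return directional derivatives, finite differences, or local averages. For a linear functional $\mu$ on $\mathcal P_n^d$, define its translate by $\mu^y(p)=\mu(p(\cdot+y))$. The existence of a pairing extends to this setting, without the claim about the center.

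**Theorem 5.** *Let $\mathcal P_S=\mathcal P_n^d$. Suppose that functionals $\mu_0,\dots,\mu_s$ have linearly independent translates $\mu_0^{z^0},\dots,\mu_s^{z^s}$ for some points $z^i$. Then, for every Lagrange-poised $Y$, there is a permutation $\sigma$ such that $\mu_0^{y^{\sigma(0)}},\dots,\mu_s^{y^{\sigma(s)}}$ are linearly independent.*

*Proof.* Regard $z=(z^0,\dots,z^s)$ as variables, and let $V(z)=\det[\phi_\beta(z^i)]$. This polynomial is homogeneous of degree $\nu=\sum_{\beta\in S}|\beta|$.

A polynomial that is alternating in the points is a combination of determinants $\det[(z^i)^{\beta^j}]$ with distinct $\beta^0,\dots,\beta^s$. Among sets of $s+1$ multi-indices, $S$ is the unique one of least total degree. Hence every alternating polynomial of degree at most $\nu$ is a constant multiple of $V$.

Write $\mu_i(p)=(Q_i(\partial)p)(0)$ for a polynomial $Q_i$, and put $Q(z)=\prod_iQ_i(z^i)$. Then

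$$
F(z):=\det[\mu_i^{z^i}(\phi_\beta)]=Q(\partial)V(z),
$$

and $F\ne0$ by hypothesis. Let $F_*$ be its homogeneous component of highest degree, and set $G=F_*(\partial)V$.

We use the Fischer inner product $\langle P,R\rangle=(P(\partial)R)(0)$. It is positive definite, homogeneous polynomials of different degrees are orthogonal, and multiplication by $P$ is adjoint to $P(\partial)$. Therefore

$$
\langle Q,G\rangle=\langle QF_*,V\rangle=\langle F_*,F\rangle=\langle F_*,F_*\rangle>0 .
$$

So $G$ is a nonzero homogeneous polynomial of degree $\nu-\deg F$, and

$$
\langle GF,V\rangle=\langle GF_*,V\rangle=\langle G,G\rangle>0 .
$$

The polynomial

$$
R(z)=\sum_\sigma\operatorname{sgn}(\sigma)\,(GF)(z^{\sigma(0)},\dots,z^{\sigma(s)})
$$

is alternating and has degree at most $\nu$. Permutations of the variables preserve the inner product, so $\langle R,V\rangle=(s+1)!\,\langle G,G\rangle>0$. Thus $R$ is a positive multiple of $V$, and it does not vanish at $Y$. Consequently $F(y^{\sigma(0)},\dots,y^{\sigma(s)})\ne0$ for some $\sigma$. ∎

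### 4.3 Algorithm Statement

We make Theorem 3 constructive by the method of conditional expectations. For an injection $\tau$ defined on $\{1,\dots,j\}$, let $\Phi(\tau)$ be the sum of those terms on the left of (4) whose injections extend $\tau$.

> **Algorithm 1: Pairing points with derivatives**
>
> **Input:** Points $Y$ and the nonzero members $\gamma^1,\dots,\gamma^m$ of $L$.
>
> 1. Let $\tau$ be the empty map.
> 2. For $j=1,\dots,m$, extend $\tau$ by the unused index $\tau(j)\in\{1,\dots,s\}$ that maximizes $|\Phi(\tau)|$.
> 3. Return $D_\tau$.

**Theorem 6.** *Let Assumption 1 and the Pólya condition hold. Algorithm 1 returns a centered pairing that satisfies (3). If $L$ contains $a$ distinct nonzero multi-indices, it uses $(s+1)^{a+O(1)}$ arithmetic operations.*

*Proof.* Initially $|\Phi|\ge|\det M(Y)|$ by (4). At each step, $\Phi(\tau)$ is the sum of its values at the candidate extensions, since extensions using index $0$ contribute nothing. Hence $|\Phi|$ drops by a factor of at most $s+1$ per step. At the end $|\Phi(\tau)|\le|\det M(D_\tau)|$, which proves (3).

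To evaluate $\Phi(\tau)$, introduce one variable $t_\gamma$ for each distinct nonzero multi-index in $L$. Give a point $y$ already paired with $\gamma$ the row $y^\gamma\partial^\gamma\phi(y)$. Give every other point the row $\phi(y)+\sum_\gamma t_\gamma y^\gamma\partial^\gamma\phi(y)$. If $r_\gamma$ copies of $\gamma$ remain unassigned, then $\Phi(\tau)$ is $\prod r_\gamma!$ times the coefficient of $\prod t_\gamma^{r_\gamma}$ in the determinant. The determinant has degree at most $s$ in each variable, so this coefficient can be recovered from its values on a grid of $(s+1)^a$ points. ∎

## 5 Conditioning Analysis

From now on the models are quadratic, and $n_1$ denotes the number of members of $L$ of order one. The model error bounds of [14] are linear in the poisedness constant, so we compare $\Lambda(D)$ with $\Lambda(Y)$.

### 5.1 An Upper Bound

We first record a standard maximum-volume argument. If $y^0=0$ and $\Delta(Y)=1$, Lagrange's formula gives

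$$
\|p\|\le N\Lambda(Y)\max_Y|p|\qquad(p\in\mathcal P_n^2). \tag{5}
$$

**Lemma 7.** *Let $Y$ be Lagrange poised for $\mathcal P_n^2$, and let $S$ be a lower set with $\mathcal P_S\subseteq\mathcal P_n^2$. Some $Y'\subseteq Y$ containing $y^0$ is Lagrange poised for $\mathcal P_S$ and has Lagrange polynomials bounded by $N$ on $Y$.*

*Proof.* The columns of $M(Y)$ indexed by $S$ are independent, and the row of $y^0$ in these columns is nonzero. So some set of $|S|$ points containing $y^0$ has nonzero determinant. Choose one whose determinant has largest absolute value. By Cramer's rule, its Lagrange polynomials $\ell_i$, $i\ne0$, are bounded by $1$ on $Y$. The remaining one is $\ell_0=1-\sum_{i\neq0}\ell_i$. ∎

**Theorem 8.** *Let $Y$ be Lagrange poised for $\mathcal P_n^2$, and let $L$ satisfy the Pólya condition. Some centered pairing satisfies*

$$
\Lambda(D)\le\big(4N^4\Lambda(Y)\big)^{n_1+1}.
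$$

*Proof.* Normalize so that $y^0=0$ and $\Delta(Y)=1$, and write $\Lambda=\Lambda(Y)$. The bijection in Definition 2 sends each second-order member of $L$ to itself. Remove these members from $L$ and from $\{|\beta|\le2\}$. What remains is a list $L'$ that satisfies the Pólya condition for a lower set $S$.

Take $Y'$ from Lemma 7. By (5), its Lagrange polynomials satisfy $\|\ell_j\|\le N^2\Lambda$. Theorem 3 gives a centered pairing $D'$ of $Y'$ with $L'$ such that the matrix

$$
B=M(D')M(Y')^{-1}=[\partial^{\alpha^i}\ell_j(y^i)]
$$

has $|\det B|\ge N^{-n_1}$.

All but $n_1$ rows of $B$ are unit vectors. By (2), the others have Euclidean norm at most $4N^{5/2}\Lambda$. Hadamard's inequality for the cofactors shows that the entries of $B^{-1}$ are at most $(4N^{7/2}\Lambda)^{n_1}$ in absolute value. The basis of $\mathcal P_S$ dual to $D'$ is $\lambda_i=\sum_j(B^{-1})_{ji}\ell_j$, so

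$$
\|\lambda_i\|\le N^3\Lambda\,(4N^{7/2}\Lambda)^{n_1}.
$$

Complete $D'$ to $D$ by placing the removed multi-indices on $Y\setminus Y'$ in any order. These derivatives annihilate $\mathcal P_S$, so each $\lambda_i$ is also a Birkhoff polynomial of $D$. The Birkhoff polynomial of a removed multi-index $\beta$ is

$$
\phi_\beta-\sum_{(y^i,\alpha^i)\in D'}\partial^{\alpha^i}\phi_\beta(y^i)\,\lambda_i .
$$

This expression has at most $N$ terms, with coefficients bounded by $1$, and $\|\phi_\beta\|\le1$. Hence $\Lambda(D)\le N^4\Lambda(4N^{7/2}\Lambda)^{n_1}$. ∎

If only poisedness is required, Gaussian elimination supplies a suitable $Y'$. The exponent $a$ in Theorem 6 then counts only the distinct first derivatives.

### 5.2 A Lower Bound

One might expect a bound that is linear in $\Lambda(Y)$. We show that the exponent must grow linearly with $n_1$.

For $0<\varepsilon\le1$, an *$\varepsilon$-flattening* is a linear map that acts as $(a,b)\mapsto(a,a+\varepsilon b)$ on some disjoint pairs of coordinates and fixes the other coordinates. Its effect on Lagrange poisedness is bounded independently of the number of pairs.

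**Lemma 9.** *If $T$ is an $\varepsilon$-flattening, then $\Lambda(TZ)\le18\varepsilon^{-2}\Lambda(Z)$.*

*Proof.* We have $\|T\|_2\le\sqrt3$ and $\|T^{-1}\|_2\le\sqrt3/\varepsilon$. Thus $T^{-1}$ maps the ball of radius $\Delta(TZ)$ about $Tz^0$ into the ball of radius $(3/\varepsilon)\Delta(Z)$ about $z^0$. In unnormalized coordinates, the Lagrange polynomials of $TZ$ are those of $Z$ composed with $T^{-1}$. By Chebyshev's growth inequality along diameters, enlarging a ball by a factor $R\ge1$ increases the maximum modulus of a quadratic by a factor of at most $2R^2$. ∎

Given three points and two functions $a,b$, let $[a,b]$ be the determinant of the $3\times3$ matrix whose columns contain the values of $1,a,b$ at those points. For coordinate functions and points in $\mathcal B$, the number $|[a,b]|$ is twice the area of a triangle in the unit disk. It is therefore at most $3$.

**Lemma 10.** *There is an absolute constant $C_0$ such that, for every $n\ge2$, some $Z\subset\mathcal B$ with $z^0=0$ satisfies $\Lambda(Z)\le N^{C_0}$ and*

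$$
|[a,b]|\ge N^{-C_0}
$$

*for every three distinct points of $Z$ and every two distinct coordinates $a,b$.*

*Proof.* Start from $\{\beta/4:|\beta|\le2\}$. With $\xi_i=2x_i$ and $\xi_0=1-\sum_{i\ge1}\xi_i$, its Lagrange polynomials are $\xi_i(2\xi_i-1)$ and $4\xi_i\xi_j$, $i<j$. Their coefficients in the natural basis are bounded by $32$, so $\|M^{-1}\|_2\le32N$.

Perturb each coordinate of each nonzero point independently and uniformly in $[-\eta,\eta]$, where $\eta=1/(128N^2)$. The points stay in $\mathcal B$, and each entry of $M$ changes by at most $2\eta$. The perturbed inverse therefore has norm at most $64N$, which gives $\Lambda(Z)\le64N^{3/2}$.

Label any three points so that the second and third are not the origin. Then

$$
[a,b]=(a_2-a_1)(b_3-b_1)-(a_3-a_1)(b_2-b_1).
$$

The event $|a_2-a_1|\le\theta\eta$ has probability at most $\theta$. Outside this event, and conditionally on everything except $b_3$, the event $|[a,b]|\le\theta^2\eta^2$ has probability at most $\theta$. There are at most $N^4$ choices of a triple of points and a pair of coordinates. With $\theta=1/(4N^4)$, all the determinants exceed $\theta^2\eta^2$ in absolute value with probability at least $1/2$. ∎

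The next construction uses a list that forces the losses from different flattened pairs to multiply.

**Theorem 11.** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $n\ge2r+2$, and $\Lambda\ge N^C$. There are a set $Y\subset\mathbb R^n$ with $\Lambda(Y)\le\Lambda$ and a list satisfying the Pólya condition with $n_1=3r$ such that every pairing has*

$$
\Lambda(D)\ge\tfrac14\big(\Lambda/N^C\big)^{n_1/6}.
$$

*Proof.* Name $2r+2$ of the coordinates $u_0,\dots,u_{r+1},w_1,\dots,w_r$. Let $L$ consist of

- one copy of each second derivative other than $\partial_{u_j}\partial_{u_{j+1}}$ and $\partial_{u_j}\partial_{w_j}$, $1\le j\le r$;
- three copies of $\partial_{u_j}$ for each $1\le j\le r$;
- $n+1-r$ function values.

Matching the copies of $\partial_{u_j}$ with the monomials $u_j$, $u_ju_{j+1}$, and $u_jw_j$ verifies the Pólya condition.

Take $Z$ from Lemma 10. Put $\delta=N^{-C_0}$, $\varepsilon=(18N^{C_0}/\Lambda)^{1/2}$, and $C=3C_0+4$. Then

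$$
\frac{\delta}{6\varepsilon}=\Big(\frac{\Lambda}{648N^{3C_0}}\Big)^{1/2}\ge\Big(\frac{\Lambda}{N^C}\Big)^{1/2}\ge1. \tag{6}
$$

Obtain $Y$ from $Z$ by replacing each coordinate $w_j$ with $u_{j+1}+\varepsilon w_j$. Lemma 9 gives $\Lambda(Y)\le\Lambda$.

Let $D$ be any poised pairing, and let $\lambda$ be its Birkhoff polynomial for $\partial_{u_0}\partial_{u_1}$. The polynomial $p(x)=\Delta(Y)^2\lambda(x/\Delta(Y))$ has the same Hessian as $\lambda$ and is annihilated by all other conditions of $D$. The second-order conditions give

$$
\partial_{u_j}p=g_j+h_{j-1}u_{j-1}+h_ju_{j+1}+k_jw_j\qquad(1\le j\le r),
$$

where $g_j$ and $k_j$ are constants, $h_j=\partial_{u_j}\partial_{u_{j+1}}p$, and $h_0=1$.

This affine function vanishes at the three distinct points of $Y$ that carry $\partial_{u_j}$. Applying $[\,\cdot\,,w_j]$ at those points yields

$$
h_{j-1}[u_{j-1},w_j]_Y+h_j[u_{j+1},w_j]_Y=0 .
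$$

In terms of the corresponding points of $Z$,

$$
\begin{aligned}
|[u_{j+1},w_j]_Y|&=\varepsilon\,|[u_{j+1},w_j]_Z|\le3\varepsilon,\\
|[u_{j-1},w_j]_Y|&=\big|[u_{j-1},u_{j+1}]_Z+\varepsilon[u_{j-1},w_j]_Z\big|\ge\delta-3\varepsilon\ge\delta/2 .
\end{aligned}
$$

Hence $|h_j|\ge|h_{j-1}|\,\delta/(6\varepsilon)$ for every $j$, and so $|h_r|\ge(\delta/(6\varepsilon))^r$. Since $\|\lambda\|\ge|h_r|/4$ by (2), the claim follows from (6). ∎

In particular, take $n=2r+2$ and $\Lambda=N^{C+2}$. The Lagrange constant is then polynomial in $n$, while every pairing has $\Lambda(D)\ge\frac14N^{n/2-1}$.

### 5.3 First Derivatives Only

A superlinear loss also occurs without second derivatives. Suppose that $\partial_{x_1},\dots,\partial_{x_k}$ are available and that each in turn is used as often as possible. The resulting list $L_k$ has $n+2-j$ copies of $e^j$ for $1\le j\le k$, together with $\binom{n-k+2}{2}$ function values. Matching the copies of $e^j$ with $e^j$ and $e^j+e^l$, $l\ge j$, verifies the Pólya condition.

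For this list the loss comes from spreading the derivatives over different points. It disappears if several conditions may share a point.

**Theorem 12.** *There are constants $c(n),C(n)>0$ such that the following hold.*

1. *Let $k=2r\le n$ with $r\ge1$. For all sufficiently large $\Lambda$, there is a set $Y$ with $\Lambda(Y)\le\Lambda$ such that every pairing with $L_k$ has $\Lambda(D)\ge c(n)\Lambda^{(k-2)/4}$.*
2. *Let $k\le n$, and let $Y$ be Lagrange poised with $y^0=0$ and $\Delta(Y)=1$. There are poised data with list $L_k$, containing $(y^0,0)$ and using points of $Y$ with repetition, whose dual basis is bounded by $C(n)\Lambda(Y)$ on $\mathcal B$.*

*Proof.* **Part 1.** Fix a set $Z$ of $N$ points whose coordinates are algebraically independent over $\mathbb Q$. It is Lagrange poised. Let $Y=TZ$, where $x=Tz$ is the flattening $x_{2j-1}=z_{2j}+\varepsilon z_{2j-1}$, $1\le j\le r$.

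Fix an assignment of $L_k$ to the points, and consider those $\varepsilon$ for which it is poised. Let $Z_j\subset Z$ correspond to the points that carry $e^j$. Let $I_j$ denote interpolation on $Z_j$ by affine functions of $z_j,\dots,z_n$. This is well defined because $|Z_j|=n+2-j$ and $Z$ is generic.

Let $p$ take the value $1$ on one fixed condition of type $e^2$ and $0$ on all other conditions. Put $h_j(z)=\partial_{z_j}[p(Tz)]$. Each $h_j$ is affine, and $\partial_{z_l}h_j=\partial_{z_j}h_l$. Since $I_j$ fixes affine functions of $z_j,\dots,z_n$,

$$
h_j=I_jh_j+\sum_{l<j}(\partial_{z_j}h_l)\,(z_l-I_jz_l). \tag{7}
$$

By the chain rule, the interpolation conditions give

$$
I_{2j-1}h_{2j-1}=0\quad(1\le j\le r),\qquad I_{2j}h_{2j}=\varepsilon^{-1}I_{2j}h_{2j-1}\quad(2\le j\le r). \tag{8}
$$

Thus $h_1=0$, and $h_2$ is a Lagrange function of $I_2$, independent of $\varepsilon$. By induction from (7) and (8), each $h_l$ with $2\le l\le k$ is a polynomial in $\varepsilon^{-1}$ of degree at most $\lfloor l/2\rfloor-1$. The coefficient $\bar h_{2j}$ of $\varepsilon^{1-j}$ in $h_{2j}$ satisfies

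$$
\bar h_{2j+2}=(\partial_{z_{2j+1}}\bar h_{2j})\;I_{2j+2}\big(z_{2j}-I_{2j+1}z_{2j}\big). \tag{9}
$$

We claim that every coefficient of $\bar h_{2j}$ in the basis $1,z_{2j},\dots,z_n$ is nonzero. For $j=1$, these coefficients are ratios of nonzero minors of a matrix with one column of ones and generic other entries.

For the inductive step, treat the coordinates of $Z$ as indeterminates. The sets $Z_{2j+1}$ and $Z_{2j+2}$ are disjoint. Hence the coefficient vector of the interpolant in (9) is an invertible affine function of the $z_{2j}$-coordinates of the points in $Z_{2j+2}$. Each coefficient is therefore a nonzero rational function over $\mathbb Q$, and it does not vanish at $Z$. This proves the claim.

It follows that, for small $\varepsilon$,

$$
\big|(e^{k-1}+e^k)^T\nabla^2p\,(e^{k-1}+e^k)\big|=|\partial_{z_k}h_k|\ge c\,\varepsilon^{1-r}
$$

with $c>0$. The corresponding Birkhoff polynomial has Hessian $\Delta(Y)\nabla^2p$. The radius $\Delta(Y)$ is bounded below because $T$ fixes the second coordinate. By (2), $\Lambda(D)\ge c'\varepsilon^{1-r}$. There are finitely many assignments, so $c'>0$ and the threshold on $\varepsilon$ can be chosen uniformly. Now take $\varepsilon^2=18\Lambda(Z)/\Lambda$ and apply Lemma 9.

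**Part 2.** In this part, "bounded" means bounded in terms of $n$. Apply Gaussian elimination with partial pivoting over $Y$ to $x_n,x_{n-1},\dots,x_1$, in this order. It produces points $v^j\in Y$ and linear forms $z_j$ with

$$
\operatorname{span}(z_j,\dots,z_n)=\operatorname{span}(x_j,\dots,x_n),\quad \max_Y|z_j|=z_j(v^j)=1,\quad z_j(v^l)=0\ \ (l>j).
$$

Place $\partial_{x_j}$ at $0,v^j,\dots,v^n$ for each $j\le k$. Place the function values on the set $Y'$ given by Lemma 7 for the quadratics in $x_{k+1},\dots,x_n$. These data have list $L_k$.

Let $w^1,\dots,w^n$ be the basis of $\mathbb R^n$ dual to $z_1,\dots,z_n$. Then

$$
w^l\in\operatorname{span}(e^1,\dots,e^l),\qquad v^l=w^l+\sum_{j>l}z_j(v^l)\,w^j .
$$

So $w^l$ is a combination of $v^l,\dots,v^n$ with bounded coefficients. In particular, it is bounded.

Suppose that all data of $p(x)=p(0)+g^Tx+\frac12x^THx$ are at most $1$ in absolute value. Then $|g_j|\le1$ and $|(e^j)^THv^l|\le2$ whenever $j\le\min(k,l)$. Consequently $g^Tw^j$ and $(w^j)^THw^l$ are bounded for $j\le\min(k,l)$. In the variables $z$, these are the coefficients of all natural basis functions that involve one of $z_1,\dots,z_k$.

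Thus $p=p_1+p_2$, where $p_1$ is bounded on $Y$ and $p_2$ depends only on $x_{k+1},\dots,x_n$. The function values bound $p_2$ on $Y'$, and hence on $Y$ by Lemma 7. Now (5) gives $\|p\|\le C(n)\Lambda(Y)$. This proves both poisedness and the stated bound. ∎

## 6 General Point Sets

Under Assumption 1, Theorem 3 reduces the existence of a poised pairing to bipartite matching. Without that assumption the problem is much harder.

**Theorem 13.** *Given $n$, a set of $N$ distinct points of $\mathbb Z^n$, and a list satisfying the Pólya condition, it is NP-complete to decide whether some pairing is poised for $\mathcal P_n^2$. The same holds for centered pairings.*

*Proof.* A proposed pairing is checked by computing one determinant. For hardness we reduce from three-dimensional matching [12]. An instance consists of three classes of equal size and a family of triples with one element from each class. The question is whether some of the triples partition the elements. We may assume that every element occurs in a triple.

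**The graph.** For each triple $(u,w,t)$, introduce six new elements and form the array

$$
\begin{matrix}u&w&t\\ w'&t'&u'\\ t''&u''&w''\end{matrix}
$$

in which the letter indicates the class. Join two elements if they share a column or one of the last two rows. The triangles of the resulting graph are exactly these five lines of each array, and each edge lies in exactly one triangle.

In a partition into triangles, the six new elements of an array are covered either by its last two rows or by all three columns. Hence the graph has such a partition exactly when the original instance has a matching. Call the three classes of the graph $U,W,T$, each of size $r$. Let $E$ be the set of edges between $U$ and $W$, and let $d_v\ge1$ be the degree of $v\in U\cup W$ in $E$.

**The interpolation problem.** Take $n=2r+1$, with coordinates indexed by $U\cup W\cup\{*\}$. The list consists of

- each multi-index of order two, once, except those of the form $e^u+e^w$ with $uw\in E$;
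- $d_u$ copies of $e^u$ for $u\in U$, and one copy of $e^v$ for $v\in W\cup\{*\}$;
- $r+1$ function values.

It satisfies the Pólya condition, since the copies of $e^u$ can be matched with $e^u$ and with $d_u-1$ edges at $u$.

Apart from the coordinate $*$, the points are

- the indicator vector $\chi^t$ of the neighborhood of $t$, for each $t\in T$;
- $d_w-1$ copies of $e^w$, for each $w\in W$;
- $N-|E|$ copies of $0$, which we call idle.

Let $y^0$ be idle, and set $y^i_*=i$ to make the points distinct.

**A poised pairing gives a partition.** A nonzero term of $\det M(D)$ matches each row $i$ with a column $\beta^i$ such that $\gamma^i=\beta^i-\alpha^i\ge0$ and $(y^i)^{\gamma^i}\ne0$. Second-order members of the list are matched with themselves. So each $\gamma^i$ is zero, a unit vector, or $e^u+e^w$ with $uw\in E$. Subtracting the sum of the list from the sum of all column indices gives

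$$
\sum_i\gamma^i=\sum_{u\in U}e^u+\sum_{w\in W}d_w\,e^w. \tag{10}
$$

In particular, no $\gamma^i$ involves the coordinate $*$. Thus $|\gamma^i|$ is at most $2$ at a point $\chi^t$, at most $1$ at a copy of $e^w$, and $0$ at an idle point. These bounds add up to $2r+(|E|-r)$, which is the total order of the right side of (10). Every bound is therefore attained.

So each $t$ selects an edge of $E$ within its neighborhood, and each copy of $e^w$ contributes $e^w$. By (10), the selected edges cover every vertex of $U\cup W$ exactly once. This is a partition into triangles.

**A partition gives a poised pairing.** Let the triangles be $(u_t,w_t,t)$, $t\in T$. For each $uw\in E$ not of the form $u_tw_t$, place $\partial_{x_u}$ at a copy of $e^w$. Place function values at $y^0$ and at each $\chi^t$. The other idle points receive the rest of the list, namely each first derivative once and all the listed second derivatives. This pairing is centered.

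Let $p$ be annihilated by these conditions. The idle points force $p=\sum_{uw\in E}h_{uw}x_ux_w$. The copies of $e^w$ force $h_{uw}=0$ except on the edges $u_tw_t$. Since each edge lies in only one triangle, $p(\chi^t)=h_{u_tw_t}$, so these coefficients vanish as well. Hence $p=0$, and the pairing is poised. ∎

## 7 Conclusions

Any Lagrange-poised point set can be paired with any list that satisfies the Pólya condition, and it supports poised data of least possible cost. For solvability, points and derivatives can therefore be chosen independently. For conditioning they cannot always be: a polynomially poised set may have only exponentially ill-poised pairings with a given list. This supports choosing points and derivatives together, as is done in [14].

We leave three questions open. First, Theorems 8 and 11 place the worst-case exponent between $n_1/6$ and $n_1+1$, and we do not know its exact value. Second, Theorem 11 requires $n_1\le 3(n-2)/2$, so the worst exponent in dimension $n$ is only known to lie between orders $n$ and $n^2$. Third, we do not know whether a poised pairing for a prescribed list can be found in polynomial time when the number of distinct first derivatives grows with $n$.
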